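\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}

\begin{document}

\title{Revealing consultants in a dynamic investment problem:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textsc{Abstract}:
\begin{quote}
An investor buys signals from consultants, one at a time, before choosing between two projects. Cornfeld, Lehrer, and Solan found that when signals are cheap, every optimal strategy makes use of a consultant who sometimes discloses the state. We prove this by counting consultations, with no formula for the posterior belief and no asymptotic estimate. We also identify exactly the priors and the sets of competing consultants for which the statement is true. When the competitors never disclose a state, the same argument shows that the disclosing consultant is approached first.
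\end{quote}

\section{Introduction}

Some sources of information can settle a question, while others can only shift the odds. A well may strike oil, whereas a seismic survey merely makes oil more or less likely. Should a decision maker pay for a source that settles the question only rarely, when other sources are accurate most of the time?

Cornfeld, Lehrer, and Solan (2024), henceforth CLS, study this question for an investor who faces two states, two projects, and finitely many consultants, each charging $c$ per consultation. A consultant is \emph{revealing} if in each state he has a positive chance of disclosing it. The main theorem of CLS (their Theorem~1) says that if exactly one consultant is revealing and $c$ is small, then every optimal strategy uses him.

In this paper we give a simpler proof, which can be told in three sentences. Certainty can be bought for a bounded expected number of consultations, so an optimal strategy makes no more than that number on average. When consultations are cheap, the investor does not stop early while in doubt, because buying certainty is better. But without the revealing consultant she remains in doubt, and therefore consults too many times.

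The statement in CLS needs two qualifications: the prior must be interior, and the other consultants must not be able to disclose both states between them. We prove the theorem in all remaining cases, and show that neither qualification can be dropped. The proof in CLS treats the narrower case in which the other consultants can disclose neither state. There we obtain a stronger conclusion: every optimal strategy \emph{begins} with the revealing consultant.

\paragraph{Related literature}
Sequential testing was developed by Wald (1945), and its Bayesian form by Arrow, Blackwell, and Girshick (1949). Chernoff (1959) let the statistician choose among experiments. When likelihood ratios are bounded, his analysis gives a loss of order $c\log(1/c)$ relative to full information; see also Naghshvar and Javidi (2013). As a revealing consultant guarantees a loss of order $c$, this theory offers a heavier route to the case treated by CLS. Li and Liu (2026) rank experiments at small sampling costs, under an assumption that excludes revealing signals. Sources that can disclose just one of the states are studied, in continuous time, by Che and Mierendorff (2019).

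The only earlier proof of the theorem that we know of is the one in CLS, which we compare with ours in Remark~\ref{rem:compare}. From it we take the benchmark strategy that waits for the state to be revealed, and the bound on its cost. The idea behind Lemma~\ref{lem}(ii), that a Bayes procedure cannot stop while its posterior risk exceeds the cost of a good continuation, is classical; see Schwarz (1962), Kiefer and Sacks (1963), and Lorden (1967).

\paragraph{The structure of the paper}
Section~\ref{sec:model} recalls the model. Sections~\ref{sec:properties} and~\ref{sec:revealing} contain the whole proof, followed by the stronger conclusion. Section~\ref{sec:limits} shows that the hypotheses are needed.

\section{The Model and the Main Results}

\subsection{The Model}\label{sec:model}

We keep the notation of CLS. The state $\omega\in\{r,\ell\}$ equals $r$ with probability $p_0$. Investment $R$ is correct in state $r$ and then earns $u(R,r)>0$. Investment $L$ is correct in state $\ell$ and then earns $u(L,\ell)>0$. An incorrect investment earns $0$.

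The set $J$ of consultants and the set $S$ of signals are finite. In each stage the investor either invests, which ends the problem, or pays $c>0$ to a consultant $j\in J$ of her choice. Given the state $\omega$ and the past, he sends the signal $s$ with probability $S_j(s\mid\omega)$. This investment problem is denoted $(p_0,J,c)$.

A \emph{history} lists the consultants approached so far and their signals; its \emph{length} is the number of consultations in it. A \emph{strategy} $\sigma$ assigns an investment or a consultant to each history. Its payoff is the expected profit minus $c\,\E_\sigma[T]$, where $T$ is the total number of consultations. A strategy is \emph{optimal} if it maximizes the payoff. It \emph{uses} a consultant if it consults him with positive probability.

\begin{definition}
Consultant $j$ \emph{can reveal} $\omega$ if one of his signals has positive probability in state $\omega$ and probability zero in the other state. He is \emph{revealing} if he can reveal both states. A history is \emph{inconclusive} if each of its signals could have been sent, by the consultant who sent it, in both states.
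\end{definition}

\subsection{Two properties of optimal strategies}\label{sec:properties}

Let $j_*\in J$ be revealing, and let $\ep_\omega>0$ be the probability that his signal reveals the state when the state is $\omega$. Denote by $\sigma_*$ the strategy that keeps asking $j_*$ until this happens, and then invests correctly. Its number of consultations in state $\omega$ is geometric with mean $1/\ep_\omega$. Hence, from any belief, the expected number is at most
\[
K:=\max\{1/\ep_r,\,1/\ep_\ell\}.
\]

\begin{lemma}\label{lem}
Let $p_0\in(0,1)$.
\begin{itemize}
\item[(i)] Every optimal strategy $\sigma$ satisfies $\E_\sigma[T]\le\E_{\sigma_*}[T]\le K$.
\item[(ii)] For every $N\in\mathbb N$ there is $C>0$ such that, when $c\le C$, an optimal strategy consults again at every inconclusive history of length at most $N$ that it reaches with positive probability.
\end{itemize}
\end{lemma}

\begin{proof}
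(i) Since $\sigma_*$ always invests correctly, a strategy that pays more than $\sigma_*$ is worse than $\sigma_*$.

(ii) At an inconclusive history both states have positive probability, so each of $R$ and $L$ forgoes a positive expected profit compared with investing correctly. There are finitely many histories of length at most $N$, so these amounts have a minimum $\delta>0$, which does not depend on $c$. Starting $\sigma_*$ instead of investing at such a history gains at least $\delta$ and costs at most $cK$ in expectation. Take $C=\delta/(2K)$.
\end{proof}

\subsection{Revealing consultants}\label{sec:revealing}

We can now prove the theorem of CLS.

\begin{theorem}\label{thm:main}
Let $p_0\in(0,1)$, let $j_*$ be a revealing consultant, and let $J^-$ be a finite set of consultants. Suppose that there is a state that no consultant in $J^-$ can reveal. Then there is $C>0$ such that, for all $c\le C$, every optimal strategy in $(p_0,J^-\cup\{j_*\},c)$ uses $j_*$.
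\end{theorem}

\begin{proof}
By symmetry, assume that this state is $r$. Fix an integer $N>K/p_0$ and take $C$ from Lemma~\ref{lem}(ii). If an optimal strategy $\sigma$ does not use $j_*$, then in state $r$ it reaches only inconclusive histories, and so makes more than $N$ consultations. Thus $\E_\sigma[T]\ge p_0N>K$, contradicting Lemma~\ref{lem}(i).
\end{proof}

\begin{remark}\label{rem:compare}
CLS argue by bounding the payoff of every strategy that avoids $j_*$. They bound the strength of a single signal, compute the extreme posteriors after $n$ signals, turn these into a payoff bound, and maximize over $n$. They then assert that for small $c$ the maximum is below the payoff of $\sigma_*$.\footnote{Their displayed bound also requires a correction. As printed, it never exceeds $\max\{p_0u(R,r),(1-p_0)u(L,\ell)\}$, the payoff from investing at once.} None of these steps occurs above. The first of them requires that no consultant in $J^-$ can reveal either state, which is why Theorem~\ref{thm:main} covers more cases.
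\end{remark}

One may also read ``consults $j_*$ at least once'' as a claim that holds with probability one. Under the assumption made in the proof of CLS, Lemma~\ref{lem} gives this as well.

\begin{theorem}\label{thm:first}
In the setting of Theorem~\ref{thm:main}, suppose that no consultant in $J^-$ can reveal either state. Then there is $C>0$ such that, for all $c\le C$, every optimal strategy consults $j_*$ in the first stage.
\end{theorem}

\begin{proof}
Since $\sum_{k\ge0}(1-\ep_\omega)^k=1/\ep_\omega$, we can fix $N\ge1$ such that
\[
1+\sum_{k=0}^{N-1}(1-\ep_\omega)^k>\frac1{\ep_\omega}\qquad\text{for }\omega=r,\ell .
\]
Take $C$ from Lemma~\ref{lem}(ii), and let $\sigma$ be optimal. The empty history is inconclusive, so $\sigma$ begins with a consultant. Suppose that he is in $J^-$. In state $\omega$, the first consultation then leaves the history inconclusive, and each later one keeps it so with conditional probability at least $1-\ep_\omega$. By Lemma~\ref{lem}(ii), $\Prob_\sigma(T>n\mid\omega)\ge(1-\ep_\omega)^{n-1}$ for $1\le n\le N$. Therefore, in both states,
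\[
\E_\sigma[T\mid\omega]=\sum_{n\ge0}\Prob_\sigma(T>n\mid\omega)>\frac1{\ep_\omega}=\E_{\sigma_*}[T\mid\omega],
\]
contradicting Lemma~\ref{lem}(i).
\end{proof}

\subsection{Necessity of the hypotheses}\label{sec:limits}

CLS state their theorem for all $p_0\in[0,1]$ and all sets $J^-$ that contain no revealing consultant. This includes two cases that Theorem~\ref{thm:main} leaves out, and we now show that the statement is false in both. Optimal strategies always exist (see Appendix~\ref{app}), so the counterexamples are not vacuous.

The first case is $p_0\in\{0,1\}$. Here the state is known, and every optimal strategy invests at once. The second case is that one member of $J^-$ can reveal $r$ and another can reveal $\ell$. Following CLS, a \emph{revealer} with parameter $t\in(0,1)$ is a consultant who announces the true state with probability $t$, and otherwise sends the signal $\emptyset$. (We add these three signals to $S$ if necessary.) Every revealer is revealing.

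\begin{theorem}\label{thm:converse}
Suppose that each state can be revealed by some consultant in $J^-$, and let $j_*$ be a revealer with a sufficiently small parameter $t$. Then, for all $p_0$ and $c$, no optimal strategy in $(p_0,J^-\cup\{j_*\},c)$ uses $j_*$.
\end{theorem}

\begin{proof}
The \emph{regret} of a strategy at the prior $p$ is $p\,u(R,r)+(1-p)u(L,\ell)$ minus its payoff. Let $W(p)\in[0,\infty)$ be the least regret. Suppose that an optimal strategy consults $j_*$ at a history of positive probability, where the belief is $p$. Its continuation is optimal for the prior $p$. This continuation pays $c$, and with probability $1-t$ the belief remains $p$. Hence $W(p)\ge c+(1-t)W(p)$, that is,
\begin{equation}\label{eq}
W(p)\ge c/t .
\end{equation}
On the other hand, the investor can alternate between a member of $J^-$ who can reveal $r$ and one who can reveal $\ell$, until the state is revealed. In each state, the expected number of consultations is at most a finite constant $M$ that depends only on $J^-$. Thus $W(p)\le cM$, which contradicts~\eqref{eq} when $t<1/M$.
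\end{proof}

Consequently, the pairs $(p_0,J^-)$ in Theorem~\ref{thm:main} are \emph{exactly} those for which the conclusion holds for every revealing consultant.

\begin{example}\label{ex:two}
For $\omega\in\{r,\ell\}$, let $j_\omega$ be the consultant who, in state $\omega$, announces the state with probability $1/2$, and who in all other cases sends $\emptyset$. Neither member of $J^-=\{j_r,j_\ell\}$ is revealing. Alternating between them gives $M=4$, so a revealer with $t=1/5$ is not used by any optimal strategy, however small the cost.
\end{example}

The last example shows that under the weaker hypothesis of Theorem~\ref{thm:main}, positive probability cannot be improved to probability one.

\begin{example}
Remove $j_r$ from Example~\ref{ex:two}, keep $t=1/5$, and let $p_0=1/2$. Consulting $j_\ell$ once, and then following $\sigma_*$ if the state is still unknown, has regret $c+\frac34\cdot5c<c/t$. The derivation of~\eqref{eq} used no assumption on $J^-$, so no optimal strategy begins with $j_*$. An optimal strategy therefore either invests at once or begins with $j_\ell$. In the latter case, with probability $1/4$ it learns the state and invests without ever consulting $j_*$.
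\end{example}

\appendix

\section{Proofs}

\subsection{Existence of an optimal strategy}\label{app}

This standard fact, also noted by CLS, plays no part in the proofs of Theorems~\ref{thm:main} and~\ref{thm:first}. The set of strategies is a countable product of finite sets, and hence is compact. Let $D\ge0$ be the profit of the correct investment minus that of the chosen one. The regret of $\sigma$ equals
\[
\sum_{n\ge0}\Bigl(c\,\Prob_\sigma(T>n)+\E_\sigma\bigl[D\,\mathbf 1_{\{T=n\}}\bigr]\Bigr),
\]
where both quantities are infinite if $\Prob_\sigma(T=\infty)>0$. The $n$th term is nonnegative. It depends only on the choices of $\sigma$ at the finitely many histories of length at most $n$, so it is continuous in $\sigma$. The regret is therefore lower semicontinuous, and attains its minimum. \qed

\end{document}
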